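\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{alg}[definition]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\interior}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The oracle complexity of unbounded convex projections\\ with a one-point solution}
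\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing a finite $(\epsilon,\delta)$-solution of an unbounded convex projection in a fixed dimension $a\ge3$. The image set is the sum of a known pointed solid cone and a compact convex set of radius $R$, and it is accessed through convex subproblems. The cost is the number of subproblems solved plus the number of points returned. For a suitable cone, depending on $\delta$, every randomized algorithm has worst-case cost $\Omega((R/\epsilon)^{\gamma_a})$, even on problems that have a solution with a single point, and even if it may replace $\delta$ by a positive constant depending only on $a$. Here $\gamma_3=1/4$, $\gamma_4=1/3$, $\gamma_5=6/11$ and $\gamma_a/a\to0.1589\ldots$. The exponent is exact. For every such cone and any slack in $\delta$, a deterministic algorithm solves all problems with a one-point solution at this cost, up to a logarithmic factor.
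\end{abstract}

\section{Introduction}

This paper concerns the polyhedral approximation of an unbounded set $A[\X]\subseteq\R^a$, the image of a convex set under a linear map. Kov\'a\v{c}ov\'a and Rudloff~\cite{KR} solve this convex projection problem by means of finite $(\epsilon,\delta)$-solutions. Such a solution consists of finitely many feasible points and a polyhedral cone. The cone contains the recession cone of the image and lies within distance $\delta$ of it. The points and the cone together cover the image up to an error $\epsilon$. The algorithms of~\cite{KR} work by solving scalarizations, and no bound on the number of these is given.

The solution concept goes back to~\cite{WURKH} in vector optimization and to~\cite{D22} for line-free sets. Further methods for the recession cone are developed in~\cite{DL,KU}. For bounded sets of radius $R$, the worst-case size of an approximation is of order $(R/\epsilon)^{(a-1)/2}$, see~\cite{Du,AFM17}, and convergence rates of outer approximation algorithms are proved in~\cite{AUU,Al}. Worst-case size bounds say little about problems that have small solutions. Daskalakis, Diakonikolas and Yannakakis~\cite{DDY} therefore compared the number of weighted sum problems solved with the size of the smallest approximation. For the Hausdorff approximation of planar convex curves of length $R$, they showed that this ratio is $O(\log(R/\epsilon))$ for the chord algorithm and $\Omega(\log\log(R/\epsilon))$ for every algorithm. This is the closest earlier lower bound known to us.

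Our aim is to decide whether the methods of~\cite{KR} can be improved to an output-sensitive algorithm, one whose cost is bounded by a function of the size of the smallest solution times a power of $\log(R/\epsilon)$. They cannot. The obstacle is the freedom to choose the outer cone: one admissible cone may allow a solution with a single point, and yet be very hard to find.

We consider images $M+K$, where $M$ is a compact convex set of radius $R$ and the pointed solid cone $K$ is given to the algorithm. The algorithm may minimize arbitrary convex functions over the image, and it pays for every subproblem and every point returned. Put $\gamma_3=1/4$ and
\begin{equation}\label{gamma}
\gamma_a=\max_{2\le s\le a-2}\ \frac{a-1-s}{2\left(1+\frac1s+\frac1{s+1}+\dots+\frac1{a-2}\right)}\qquad(a\ge4).
\end{equation}
Theorem~\ref{thm_lower} provides, for every small $\delta$, a cone for which problems with a one-point solution cost $\Omega((R/\epsilon)^{\gamma_a})$. Theorem~\ref{thm_upper} shows that, for every cone, such problems can be solved at cost $O((R/\epsilon)^{\gamma_a}\log(R/\epsilon))$ if any slack in $\delta$ is allowed. Theorem~\ref{thm_cone} treats a given cone, with tolerances that lie between consecutive members of a finite set of thresholds. There the cost is polynomial if some admissible outer cone contains a line but none is a half-space, and it is at most logarithmic otherwise.

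The lower bounds hide one of many disjoint perturbations, a standard device in oracle complexity~\cite{NY}. Convex functions with a hidden narrow tube also occur, for a different purpose, in~\cite{RH}. The harmonic sum in~\eqref{gamma} comes from a further construction, a hierarchy of thin simplices. The upper bound uses an algorithmic form of the Macbeath region covering of Arya, da Fonseca and Mount~\cite{AFM17}.

\section{Preliminaries}

We write $\|\cdot\|$ for the $\ell_1$ norm, $B_r$ for its closed ball of radius $r$, and $d_H$ for the associated Hausdorff distance. The Euclidean norm, unit ball, point-to-set distance and Hausdorff distance are $|\cdot|$, $U$, $\dist$ and $d_2$. The polar of a set is marked by ${}^\circ$. As in~\cite{KR}, closed convex cones are compared by
$$d(C,C')=d_H(C\cap B_1,C'\cap B_1).$$
A cone is \emph{proper} if it is closed, convex, pointed and solid. A \emph{$j$-ball} is a Euclidean ball in a $j$-dimensional affine subspace. A \emph{tangent} of a convex function at $z$ is an affine minorant that is exact at $z$.

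Ellipsoids are centered at the origin and may be lower-dimensional. By John's theorem, a non-empty compact convex set $Q$ of dimension at most $n$ satisfies $o+E\subseteq Q\subseteq o+nE$ for a point $o$ and an ellipsoid $E$. Consequently, $\vol W\cdot\vol W^\circ$ is bounded below, over all origin-symmetric convex bodies $W$, by a positive constant depending only on the dimension.

\begin{lemma}\label{lem_round}
Fix $p\ge1$ and $\eta\in(0,1)$. There is $\beta=\beta(p)\ge1$ with the following property. Let $G\subseteq bU\subseteq\R^p$ be a closed convex set given by a separation oracle, and let $0<r\le b$. With $O(\log(2b/r))$ oracle calls one can either conclude that $G$ contains no $p$-ball of radius $r$, or find a point $o$, a full-dimensional ellipsoid $E$ and a polytope $G'$ with
$$o+E\subseteq G\subseteq o+\beta E,\qquad (1-\eta)G+\eta o\subseteq G'\subseteq G.$$
If $G=-G$, then also $E\subseteq G\subseteq\beta E$.
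\end{lemma}
\begin{proof}
The ellipsoid is produced by the shallow-cut method~\cite[Section 4.6]{GLS}. Each of its steps uses $O(1)$ calls, and either certifies the inclusions or reduces the volume of an enclosing ellipsoid by a constant factor. Now take coordinates with $o=0$ and $E=U$. Test all points in $\beta U$ of a cubical grid with cell diameter $\eta$, and let $G'$ be the convex hull of those in $G$. Since $(1-\eta)G+\eta U\subseteq G$, every cell that meets $(1-\eta)G$ lies in $G'$. The last claim follows from $G=\frac12(G-G)$.
\end{proof}

\section{Problem formulation and solution concepts}

Let $\X$ be a convex set with non-empty interior in a Euclidean space, and let $A$ be a linear map into $\R^a$. The problem is to
\begin{equation}\tag{P}\label{P}
\text{compute }\cA=A[\X].
\end{equation}

\begin{assumption}\label{ass}
We have $a=n+1\ge3$ and $\cA=M+K$, where $K$ is a proper cone and $M\subseteq B_R$ is non-empty, compact and convex.
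\end{assumption}

The class of these problems is denoted by $\cP(K,R)$. Their images are closed and have recession cone $K$. We put $L=R/\epsilon$ and assume $L\ge2$. Constants, including those in $O(\cdot)$, may depend on $a$, on $K$ and on the tolerances for the cone. They never depend on $R$, $\epsilon$ or the individual problem.

\begin{definition}[{\cite[Definition 3.6]{KR}}]
Finite sets $\emptyset\ne\bar X\subseteq\X$ and $\cY\subseteq\R^a$ form a \textbf{finite $(\epsilon,\delta)$-solution} of~\eqref{P} if
$$K\subseteq\cone\cY,\qquad d(K,\cone\cY)\le\delta,\qquad \cA\subseteq\conv A[\bar X]+\cone\cY+B_\epsilon.$$
\end{definition}

We speak of a \emph{one-point} solution if $\bar X$ is a singleton. The definition also makes sense with $0$ in place of $\epsilon$.

It is convenient to express solutions through the support function $\sigma(w)=\sup_{y\in\cA}w\T y$. Fix $e\in-\interior K$ with $|e|=1$, and a matrix $V$ whose columns are an orthonormal basis of $e^\perp$. For $z\in\R^n$ and $y\in\R^a$ let
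$$w(z)=e+Vz,\qquad \ell_y(z)=w(z)\T y,\qquad Z=\{z: w(z)\in K^\circ\}.$$
Every affine function on $\R^n$ is $\ell_y$ for a unique $y$. The set $Z$ is a convex body, and $w(Z)$ is a base of $K^\circ$. With $b=\max_Z|w(z)|\ge1$ we have $|z|\le b$ and $a^{-1/2}\le\|w(z)\|_\infty\le b$ on $Z$. For $z\in Z$ put
$$f(z)=\sigma(w(z))=\max_{y\in M}\ell_y(z).$$
For a non-empty compact convex set $Q\subseteq Z$ put
$$C(Q)=\{y:\ell_y\le0\text{ on }Q\},\qquad \rho(Q)=d(K,C(Q)).$$
By polarity, $Q\mapsto C(Q)$ is a bijection onto the closed convex cones $C$ with $K\subseteq C\ne\R^a$, and $C(Z)=K$. Polytopes correspond to polyhedral cones. The lineality space of $C(Q)$ has dimension $n-\dim Q$.

\begin{lemma}\label{lem_dual}
Let $Q,Q'\subseteq Z$ be non-empty, compact and convex.
\begin{enumerate}
\item For each $z\in\R^n$ there is $y\in C(Q)\cap B_1$ with $\ell_y(z)=\dist(z,Q)/(b\sqrt a)$.
\item $|\rho(Q)-\rho(Q')|\le2\sqrt a\,d_2(Q,Q')$ and $d_2(Q,Z)\le b^2\sqrt a\,\rho(Q)$.
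\item Let $\delta<1$. Finite sets $\emptyset\ne\bar X\subseteq\X$ and $\cY$ form an $(\epsilon,\delta)$-solution if and only if $\cone\cY=C(P)$ for a polytope $P\subseteq Z$ with $\rho(P)\le\delta$ and
$$f(z)\le\max_{x\in\bar X}\ell_{Ax}(z)+\epsilon\|w(z)\|_\infty\qquad\text{for all }z\in P.$$
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $z\in Q$ take $y=0$. Otherwise let $z'$ be the nearest point of $Q$. The affine function $u\mapsto(z-z')\T(u-z')/|z-z'|$ is non-positive on $Q$. Its coefficient vector has Euclidean norm at most $\sqrt{1+|z'|^2}\le b$. Divide it by $b\sqrt a$.

2. Let $y\in C(Q)\cap B_1$ and $h=d_2(Q,Q')$. Since $\ell_y$ is $1$-Lipschitz and $\ell_e\equiv1$, we have $y-he\in C(Q')$. Rescaling this point into $B_1$ gives a point within $2\sqrt a\,h$ of $y$. By symmetry $d(C(Q),C(Q'))\le2\sqrt a\,h$, which gives the first inequality. For the second, take $z\in Z$, the point $y$ from part 1, and $y'\in K$ with $\|y-y'\|\le\rho(Q)$. Then $\ell_y(z)\le\ell_{y-y'}(z)\le b\rho(Q)$.

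3. Choose $w\in K^\circ$ with $\|w\|_\infty=1$ and $y\in B_1$ with $w\T y=1$. This point has $\ell_1$ distance $1$ from $K$, so $\delta<1$ excludes $\cone\cY=\R^a$. The claim now follows by comparing support functions.
\end{proof}

\begin{definition}
For $0\le\delta<1$ let $\tau(\delta)=n-\min\{\dim Q:\rho(Q)\le\delta\}$.
\end{definition}

Thus $\tau(\delta)$ is the largest dimension of a subspace contained in a closed convex cone $C\supseteq K$ with $d(K,C)\le\delta$. The function $\tau$ is non-decreasing, and $\tau(0)=0$. The position of its first jump is a one-sided variant of the radius of pointedness of~\cite{IS}.

\begin{lemma}\label{lem_tau}
Let $0\le\delta<1$. Then $\tau$ is constant on a right neighborhood of $\delta$. Moreover, there is $r>0$ such that every $Q$ with $\rho(Q)\le\delta$ contains an $(n-\tau(\delta))$-ball of radius $r$.
\end{lemma}
\begin{proof}
The sets $Q$ form a compact space under $d_2$, and $\rho$ is continuous. If $Q_i\to Q$ and $\dim Q\ge s$, then the $Q_i$ contain simplices converging to a non-degenerate $s$-simplex. For large $i$ they therefore contain $s$-balls of a fixed radius. Both claims follow by applying this to a convergent sequence of counterexamples.
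\end{proof}

\section{Scalarizations of~(\ref{P})}

An algorithm receives $K$, $R$ and the tolerances. It learns about $\X$ by choosing proper convex functions $\varphi:\R^a\to\R\cup\{+\infty\}$ and passing to a solver the \textbf{subproblem}
$$\min_{x\in\X}\varphi(Ax),\qquad\text{with dual}\qquad\max_{w\in\R^a}\ \psi(w),\quad \psi(w)=\inf_{y}\{\varphi(y)+w\T y\}-\sigma(w).$$
The solver is any fixed rule that reports both optimal values, together with an optimal solution for each value that is finite and attained. The \textbf{cost} of a run is the number of subproblems plus the number of points returned. All other computation is free.

This model includes the three scalarizations of~\cite{KR} with their duals. A linear $\varphi$ gives the weighted sum problem, and $\varphi(y)=|y-v|$ gives norm minimization. The Pascoletti--Serafini problem corresponds to $\varphi(v+\alpha u)=-\alpha$ on a line and $\varphi=+\infty$ elsewhere. In~\cite{KR} each returned point comes from a scalarization, so the cost is at most twice the number of scalarizations.

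\begin{definition}
Fix $K,R,\epsilon$ and $0<\delta\le\delta'<1$. A pair $(q,m)$ of positive integers is \textbf{insufficient} if, for every randomized algorithm, there are a problem in $\cP(K,R)$ and a solver such that
\begin{enumerate}
\item the problem has a one-point $(0,\delta)$-solution, and
\item with probability at least $3/4$, the algorithm does not return an $(\epsilon,\delta')$-solution with at most $m$ points within $q$ subproblems.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem_hide}
Let $f_0:\R^n\to\R$ be convex and let $g_1,\dots,g_N$ be affine, where $N\ge12q$. Then $(q,m)$ is insufficient, provided that the following hold.
\begin{enumerate}
\item[(a)] The sets $\{z\in Z:g_i(z)>f_0(z)\}$ are pairwise disjoint.
\item[(b)] For each $i$, we have $g_i\ge f_0$ on a polytope $Q_i\subseteq Z$ with $\rho(Q_i)\le\delta$.
\item[(c)] If $\rho(Q)\le\delta'$, then no maximum of $m$ affine minorants of $f_0|_Z$ is within $b\epsilon$ of $f_0$ throughout $Q$.
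\item[(d)] On $Z$, the values and subgradients of $f_0,g_1,\dots,g_N$ are at most $R/(3b\sqrt a)$ in Euclidean norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M_0$ be the closed convex hull of all $y$ for which $\ell_y$ is a tangent of $f_0$ at a point of $Z$. Write $g_i=\ell_{y_i}$ and put
$$\cA^0=M_0+K,\qquad\cA^i=\conv(M_0\cup\{y_i\})+K.$$
We take these sets as feasible sets, with $A$ the identity. By (d) the problems belong to $\cP(K,R)$. The function $f$ of $\cA^i$ is $\max(f_0,g_i)$. By (b) and Lemma~\ref{lem_dual}, the point $y_i$ and the cone $C(Q_i)$ form a $(0,\delta)$-solution.

By (a), the support functions satisfy
\begin{equation}\label{min}
\min(\sigma_i,\sigma_j)=\sigma_0\quad\text{on }\R^a\qquad(1\le i<j\le N).
\end{equation}
Hence every segment from $\cA^i$ to $\cA^j$ meets $\cA^0$, since strong separation would otherwise contradict~\eqref{min}. In particular $\cA^i\cap\cA^j=\cA^0$.

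We claim that a correct answer to a subproblem for $\cA^0$ is correct for all but at most two of the $\cA^i$. Consider first the primal problem. Suppose that $\cA^i$ contains a point $y$ with $\varphi(y)<\varphi(y')$ for all $y'\in\cA^0$. By the segment property and convexity of $\varphi$, this happens for at most one $i$. For all other $i$ the optimal value is unchanged, it is attained exactly if it is attained on $\cA^0$, and optimal solutions remain optimal.

For the dual problem, \eqref{min} gives $\max(\psi_i,\psi_j)=\psi_0$. A reported maximizer of $\psi_0$ therefore maximizes $\psi_i$, with the same value, for all but one $i$. If none is reported, then $\sup\psi_i=\sup\psi_0$ for all but one $i$, and for these $i$ there is no optimal solution either, because $\psi_i\le\psi_0$. This proves the claim.

Fix a solver for $\cA^0$, and let the solver for $\cA^i$ copy its answer whenever that answer is correct. Fix the random choices of the algorithm and run it on $\cA^0$ for up to $q$ subproblems. For all but $2q$ indices, the run on $\cA^i$ is identical. Suppose that it returns at most $m$ points. If they all lie in $\cA^0$, then by (c) and Lemma~\ref{lem_dual} the output is not an $(\epsilon,\delta')$-solution for any $\cA^i$. If one of them lies outside $\cA^0$, it is feasible for at most one $\cA^i$. The algorithm thus succeeds for at most $2q+1\le N/4$ indices. Averaging over the random choices completes the proof.
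\end{proof}

\begin{remark}
The algorithms of~\cite{KR} for unbounded problems also take a relative interior point of the image as input. Supplying the same interior point of $\cA^0$ for all $i$ does not affect the proof.
\end{remark}

\section{Lower bounds for problem~(\ref{P})}

We begin with a bound that applies to a given cone. Afterwards we construct special cones that yield the exponent~\eqref{gamma}. In both cases, condition (c) is verified by the following lemma.

\begin{lemma}\label{lem_count}
Let $\Pi$ be a linear map, let $\theta,\mu>0$, and suppose that $f_0-\theta\,\Psi\circ\Pi$ is convex. Let $Q\subseteq Z$ be convex, and suppose that $\Pi Q$ contains a $j$-ball of radius $r$ on which $\Psi-\mu|\cdot|^2$ is convex. If a maximum of $m$ affine minorants of $f_0|_Z$ is within $b\epsilon$ of $f_0$ on $Q$, then
$$m\ge\left(\frac{r^2\mu\theta}{4b\epsilon}\right)^{j/2}.$$
\end{lemma}
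\begin{proof}
Let $\ell$ be one of the minorants. Suppose that $f_0-\ell\le b\epsilon$ at two points $z,z'\in Q$ whose images lie in the ball. At their midpoint,
$$0\le f_0-\ell\le b\epsilon-\tfrac14\mu\theta|\Pi z-\Pi z'|^2.$$
The ball is therefore covered by $m$ sets of diameter at most $2\sqrt{b\epsilon/(\mu\theta)}$. Compare $j$-dimensional volumes.
\end{proof}

\begin{theorem}\label{thm_flat}
Let $K$ be proper and $0<\delta_0<\delta\le\delta'<1$. Suppose that $t=\tau(\delta_0)$ and $s=n-\tau(\delta')$ are positive. There is $c>0$ such that every pair with
$$q^{2/t}m^{2/s}\le cL$$
is insufficient.
\end{theorem}
\begin{proof}
Take a set of dimension $n-t$ with $\rho\le\delta_0$, approximate it by an inscribed polytope, and contract slightly towards an interior point of $Z$. This gives a polytope $Q_0\subseteq\interior Z$ with $\dim Q_0\le n-t$ and $\rho(Q_0)<\delta$. Fix $z_0\in Q_0$. Let $\pi$ be the orthogonal projection onto a $t$-dimensional subspace $\Lambda$ orthogonal to $Q_0-z_0$. There is $r_1>0$ such that $Q_0+u\subseteq Z$ and $\rho(Q_0+u)\le\delta$ for all $u\in\Lambda\cap r_1U$.

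Let $r$ be given by Lemma~\ref{lem_tau} for $\delta'$. Put $\theta=5b\epsilon m^{2/s}/r^2$ and $\Theta=c_1R$, where $c_1>0$ is a constant. Choose a maximal set $u_1,\dots,u_N\in\Lambda\cap r_1U$ with pairwise distances at least $4b\sqrt{\theta/\Theta}$. Comparing volumes gives $N\ge(r_1^2\Theta/(16b^2\theta))^{t/2}$. Define
\begin{align*}
f_0(z)&=\theta|z-z_0|^2+\Theta|\pi(z-z_0)|^2,\\
g_i(z)&=4b^2\theta+\Theta\big(2u_i\T(z-z_0)-|u_i|^2\big).
\end{align*}
Then
$$f_0(z)-g_i(z)=\theta\big(|z-z_0|^2-4b^2\big)+\Theta|\pi(z-z_0)-u_i|^2.$$
This identity gives condition (a) of Lemma~\ref{lem_hide}, and (b) with $Q_i=Q_0+u_i$. Lemma~\ref{lem_count}, with $\Pi$ the identity, $\Psi=|\cdot|^2$, $\mu=1$ and $j=s$, gives (c). Fix $c_1$ so small that (d) holds whenever $\theta\le\Theta$. For small $c$, the hypothesis implies both $\theta\le\Theta$ and $N\ge12q$.
\end{proof}

For $q=m$ and $s+t=n$ this gives the exponent $st/(2n)\le n/8$. To improve on it, we hide a thin simplex whose vertices lie over the vertices of a lower-dimensional polytope. A set $Q$ can avoid the strongest curvature of $f_0$ only by following a projection of such a simplex. Doing so raises its dimension by one. In the higher dimension a weaker curvature suffices to force $m$ points, and a weaker curvature leaves room for more hiding places.

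We write $\Sigma_s=\sum_{j=s}^{n-1}1/j$.

\begin{theorem}\label{thm_twist}
Let $2\le s\le n-1$. There is $\delta'\in(0,1)$, depending only on $n$ and $s$, with the following property. For each $\delta\in(0,\delta']$ there are a proper polyhedral cone $K$ and a constant $c>0$ such that every pair with
$$m^{2/s}\le cL\qquad\text{and}\qquad q\,m^{\Sigma_s}\le cL^{(n-s)/2}$$
is insufficient.
\end{theorem}
\begin{proof}
\emph{The simplex.} Let $p_i=(\lambda_i,\lambda_i^2,\dots,\lambda_i^s)$ with $\lambda_i=i/(2n)$, for $0\le i\le n-1$. These points lie in $U$. As $s\ge2$, each is a vertex of their convex hull $S\subseteq\R^s$. Moreover, $p_0,\dots,p_s$ are affinely independent. Define $v_i\in\R^n$ by
$$v_i=(p_i,0)\quad(i\le s),\qquad v_i=(p_i,0)+e^i\quad(s<i\le n-1),$$
where $e^i$ is the $i$-th unit vector. Let $\Delta=\conv\{v_0,\dots,v_{n-1}\}$, so that $0\in\Delta\subseteq2U$. Let $\Pi_j$ denote the projection onto the first $j$ coordinates, and put $\Delta_j=\Pi_j\Delta$.

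For $s\le j\le n-1$ the points $\Pi_jv_0,\dots,\Pi_jv_j$ are affinely independent, and $\Pi_jv_i$ is the only point of $\Delta_j$ over the vertex $p_i$. By compactness there are $\eta,r\in(0,1)$, depending only on $n$ and $s$, such that for these $j$:
\begin{itemize}
\item[$(*)$] If $\zeta^0,\dots,\zeta^j\in\R^j$ satisfy $\dist(\zeta^i,\Delta_j)\le2\eta$ and $|\Pi_s\zeta^i-p_i|\le\eta$, then their convex hull contains a $j$-ball of radius $r$.
\end{itemize}

\emph{The cone.} Put $\delta'=\eta a^{-3/2}$ and $\omega=\delta/(4a)$. With $w(z)=(1,z)$, let
$$Z=S\times[-\omega,\omega]^{n-s},\qquad K=\{y:\ell_y\le0\text{ on }Z\}.$$
This cone is proper and polyhedral, and $b^2\le a$. By Lemma~\ref{lem_dual},
\begin{equation}\label{near}
\Pi_sQ=S\ \Rightarrow\ \rho(Q)\le\delta,\qquad\qquad\rho(Q)\le\delta'\ \Rightarrow\ d_2(Q,Z)\le\eta.
\end{equation}

\emph{The scales.} Let $c_1$ be a small constant and $c_2$ a large one, both fixed below. For $s\le j\le n-1$ put
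$$\theta_j=c_2\,\epsilon\,m^{2/j},\qquad D_{j+1}=\sqrt{c_1R/\theta_j},$$
and let $D=\operatorname{diag}(1,\dots,1,D_{s+1},\dots,D_n)$. For small $c$, the first hypothesis gives $1/\omega\le D_{s+1}\le\dots\le D_n$. Let $I$ consist of all $k\in8\mathbb Z^n$ with $k_i=0$ for $i\le s$ and $0\le k_i\le\omega D_i-1$ for $i>s$. Then $k+\Delta\subseteq DZ$ for $k\in I$, and
$$\#I\ge\prod_{i>s}\frac{\omega D_i}9=\Big(\frac\omega9\sqrt{c_1/c_2}\Big)^{n-s}L^{(n-s)/2}\,m^{-\Sigma_s}.$$
For small $c$, the second hypothesis gives $\#I\ge12q$.

\emph{The functions.} For $s<j<n$ define convex functions on $\R^j$ by
\begin{align*}
\chi_j(\zeta)&=\max\Big\{0,\ \dist(\zeta,\Delta_j)^2+\tfrac{\eta^2}4(|\zeta|^2-4)\Big\},\\
\Psi_j(\zeta)&=\max_{k\in\Pi_jI}\big\{\chi_j(\zeta-k)+3h_k(\zeta)\big\},\qquad h_k(\zeta)=|\zeta|^2-|\zeta-k|^2.
\end{align*}
Each $h_k$ is affine. We need two properties.
\begin{enumerate}
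\item[(i)] $\Psi_j\ge3h_k$, with equality on $k+\Delta_j$.
\item[(ii)] $\Psi_j-\frac{\eta^2}4|\cdot|^2$ is convex on every convex set whose distance from all translates $k+\Delta_j$, $k\in\Pi_jI$, exceeds $\eta$.
\end{enumerate}
For (i), note that $0\le\chi_j\le2|\cdot|^2$ and that $\chi_j=0$ on $\Delta_j$. On $k+\Delta_j$, the term with index $k$ equals $3h_k(\zeta)\ge3|\zeta|^2-12$. A term with index $k'\ne k$ is at most $3|\zeta|^2-|\zeta-k'|^2\le3|\zeta|^2-36$. For (ii), note that on such a set every $\chi_j(\cdot-k)$ is given by its second expression.

Put $\Psi_n=|\cdot|^2$, and for $k\in I$ define
\begin{align*}
f_0(z)&=\sum_{j=s+1}^n\theta_{j-1}\Psi_j(\Pi_jDz),\\
g_k(z)&=\sum_{j=s+1}^{n-1}3\theta_{j-1}h_{\Pi_jk}(\Pi_jDz)+\theta_{n-1}\big(h_k(Dz)+4\big).
\end{align*}

\emph{Conditions (a), (b) and (d).} By (i),
$$f_0(z)-g_k(z)\ge\theta_{n-1}\big(|Dz-k|^2-4\big),$$
with equality on $Q_k=D^{-1}(k+\Delta)$. This gives (a). It also gives (b), by~\eqref{near} and $\Delta\subseteq2U$. On $\Pi_jDZ$, the functions $\Psi_j$ and $h_{\Pi_jk}$ have values $O(D_j^2)$ and subgradients $O(D_j)$, with constants depending only on $n$. The map $\Pi_jD$ has norm $D_j$, and $\theta_{j-1}D_j^2=c_1R$. Hence (d) holds once $c_1$ is small enough.

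\emph{Condition (c).} Let $\rho(Q)\le\delta'$ and put $Q^j=\Pi_jDQ$. By~\eqref{near}, $Q$ contains points $z^i$ with $|\Pi_sz^i-p_i|\le\eta$. By $(*)$, the set $Q^s$ contains an $s$-ball of radius $r$. Let $j\in\{s,\dots,n-1\}$ be the largest index for which $Q^j$ contains a $j$-ball of radius $r$.

Inscribe a regular simplex in that ball and lift its vertices to $Q^{j+1}$. The resulting affine lifting does not decrease distances. Thus $Q^{j+1}$ contains a $j$-ball $B'$ of radius $r/n$, with center $o$, say. We claim that $Q^{j+1}$ contains a $j$-ball of radius $r'=r\eta/(18n)$ on which $\Psi_{j+1}-\frac{\eta^2}4|\cdot|^2$ is convex.

This is clear if $j=n-1$, so let $j<n-1$. If $o$ has distance at least $2\eta$ from all translates $k+\Delta_{j+1}$, the claim follows from (ii). Otherwise $\dist(o,\Delta')<2\eta$ for one such translate $\Delta'$. By $(*)$ and the maximality of $j$, some point of $Q^{j+1}$ has distance more than $2\eta$ from $\Delta'$. Hence some $o'\in Q^{j+1}$ has distance exactly $2\eta$ from $\Delta'$.

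Since $|o-o'|\le4+4\eta\le8$, the homothety with center $o'$ and ratio $\eta/18$ maps $B'$ into $Q^{j+1}\cap(o'+\frac\eta2U)$. Points of this set have distance between $\frac32\eta$ and $\frac52\eta$ from $\Delta'$. Distinct translates are at least $4$ apart, so (ii) applies and the claim follows.

Now use Lemma~\ref{lem_count} with $\Pi=\Pi_{j+1}D$ and $\theta=\theta_j$. At least $(c_2r'^2\eta^2/(16b))^{j/2}m$ minorants are needed, which exceeds $m$ for large $c_2$. Lemma~\ref{lem_hide} completes the proof.
\end{proof}

\begin{lemma}\label{lem_gamma}
Let $g=2\gamma_a$. If $a\ge4$, then $g\le s$ for every maximizer $s$ in~\eqref{gamma}. If $a\ne4$, then
\begin{equation}\label{fix}
g=\sum_{j=1}^{n-1}\max\{0,1-g/j\}.
\end{equation}
\end{lemma}
\begin{proof}
For $a=3$ we have $g=1/2$, and~\eqref{fix} holds. Let $a\ge4$. For $2\le s\le n$, the definition of $g$ gives
$$\sum_{j=s}^{n-1}(1-g/j)=n-s-g\Sigma_s\le g,$$
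with equality for a maximizer. A largest tail sum cannot begin with a negative term, so $g\le s$ for a maximizer. The terms increase with $j$, so the largest tail sum is $\sum_{j=2}^{n-1}\max\{0,1-g/j\}$. For $n\ge4$ we have $\Sigma_2\le\frac12+\frac{n-3}3<n-3$. Hence $g>1$, and the term $j=1$ in~\eqref{fix} vanishes.
\end{proof}

\begin{theorem}\label{thm_lower}
For each $a\ge3$ there is $\delta_a\in(0,1)$ with the following property. For each $\delta\in(0,\delta_a]$ there are a proper polyhedral cone $K\subseteq\R^a$ and $c>0$ such that, for all sufficiently large $L=R/\epsilon$ and every randomized algorithm, there are a problem in $\cP(K,R)$ and a solver for which
\begin{enumerate}
\item a one-point $(0,\delta)$-solution exists, and
\item the probability that the algorithm returns an $(\epsilon,\delta_a)$-solution at cost at most $cL^{\gamma_a}$ is at most $1/4$.
\end{enumerate}
\end{theorem}
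\begin{proof}
Take $q=m=\lfloor cL^{\gamma_a}\rfloor$ with $c$ small. For $a\ge4$, apply Theorem~\ref{thm_twist} with a maximizer $s$ of~\eqref{gamma}. Its hypotheses hold because $2\gamma_a\le s$ and $\gamma_a(1+\Sigma_s)=(n-s)/2$. For $a=3$, choose any $\delta_3\in(0,1)$. Apply Theorem~\ref{thm_flat}, with $\delta_0=\delta/2$, to the cone of Example~\ref{ex_cone} below with $s=t=1$ and $\omega=\delta/4$.
\end{proof}

\begin{remark}
In both constructions, the number of directions in the hidden solution does not depend on $L$. Output-sensitive algorithms are thus ruled out also when the size of a solution includes its directions.
\end{remark}

\section{Algorithm for a problem~(\ref{P}) with a one-point solution}

We now show that the exponent $\gamma_a$ cannot be raised. The algorithm uses only weighted sum problems with the additional constraint $Ax\in B_{2R}$. These evaluate
$$F(z)=\max\{\ell_y(z):y\in\cA\cap B_{2R}\},\qquad z\in\R^n.$$
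The function $F$ is convex and $2R$-Lipschitz, and it equals $f$ on $Z$. One subproblem gives a feasible point $x^z$ and the tangent $T_z=\ell_{Ax^z}$ of $F$ at $z$. The difference $F-T_z$ is $4R$-Lipschitz.

Our main tool covers a set by ellipsoids on which a convex function is nearly affine. The bound on their number is a functional form of~\cite[Lemma 3.2]{AFM17}. We include a proof, which uses volume products in the manner of~\cite{AFM12}.

\begin{lemma}\label{lem_cover}
Fix $p\le n$ and $\lambda\in(0,1]$. Let $P\subseteq U\subseteq\R^p$ be non-empty and compact, and let $0<\theta\le\Theta$. Let $H:\R^p\to\R$ be convex, with $0\le H\le\Theta$ on $P+\lambda U$. From $O((\Theta/\theta)^{p/2}\log(2\Theta/\theta))$ tangents of $H$ one can compute $O((\Theta/\theta)^{p/2})$ points $z_i\in P$ and $p$-dimensional ellipsoids $E_i\subseteq U$ such that
\begin{enumerate}
\item the sets $z_i+\frac12E_i$ cover $P$, and
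\item every tangent of $H$ at $z_i$ is within $\theta$ of $H$ on $z_i+E_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $p=0$ is trivial. Otherwise put $\tilde H=H+\frac\theta2|\cdot|^2$ and
$$W(z)=\{h:\tilde H(z+h)+\tilde H(z-h)-2\tilde H(z)\le\theta\}.$$
This is a symmetric convex body in $U$, and every tangent of $H$ at $z$ is within $\theta$ of $H$ on $z+W(z)$. For $z\in P$, the second difference above is at most $3\Theta$ on $\lambda U$. By convexity, $W(z)\supseteq\frac{\lambda\theta}{3\Theta}U$. Tangents at $z\pm h$ provide a separation oracle for $W(z)$.

As long as $P$ is not covered, choose an uncovered point $z_i\in P$. Put $W_i=W(z_i)$, and find an ellipsoid with $E_i\subseteq W_i\subseteq\beta E_i$ by Lemma~\ref{lem_round}. This takes $O(\log(2\Theta/\theta))$ tangents. It remains to bound the number $N$ of steps.

\emph{Primal volumes.} Let $\phi$ be $\tilde H$ minus a tangent at $z$. Then $0\le\phi\le\theta/2$ on $z+\frac12W(z)$. Consequently,
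$$x\in z+\tfrac14W(z)\quad\Longrightarrow\quad W(z)\subseteq4W(x).$$
If $x\in z+\frac1{16}W(z)$, this gives $z\in x+\frac14W(x)$, and hence also $W(x)\subseteq4W(z)$. Put $\alpha=1/(34\beta)$. If $z_i+\alpha W_i$ met $z_k+\alpha W_k$ for some $k<i$, we would obtain $W_i\subseteq16W_k$ and $z_i-z_k\in17\alpha W_k\subseteq\frac12E_k$. This contradicts the choice of $z_i$. So these sets are disjoint, and $\sum_i\vol W_i=O(1)$.

\emph{Dual volumes.} Consider the $\theta$-subdifferential
$$S_i=\{\xi:\tilde H(x)\ge\tilde H(z_i)+\xi\T(x-z_i)-\theta\text{ for all }x\}.$$
Testing with $x\in z_i+\lambda U$ shows that $S_i\subseteq(4\Theta/\lambda)U$. The support function of $S_i$ is
$$h\mapsto\inf_{t>0}\frac{\tilde H(z_i+th)-\tilde H(z_i)+\theta}t,$$
see~\cite[Section 23]{Ro}. Let $h$ lie on the boundary of $W_i$, and let $\phi$ be $\tilde H$ minus a tangent at $z_i$. Changing the sign of $h$ if necessary, we have $\phi(z_i+h)\ge\theta/2$. Then $(\phi(z_i+th)+\theta)/t\ge\theta/2$ for all $t>0$, and the corresponding quotient for $-h$ is positive. It follows that $S_i-S_i\supseteq\frac\theta2W_i^\circ$. By John's theorem, $\xi_i+\frac\theta{4n}W_i^\circ\subseteq S_i$ for some $\xi_i$. Put $S_i'=\xi_i+\frac\theta{8n}W_i^\circ$.

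Let $\xi\in S_i'$ and $H_\xi(x)=\tilde H(x)-\xi\T x$. With $\|\cdot\|_{W_i}$ denoting the gauge of $W_i$, we have
$$H_\xi(x)\ge H_\xi(z_i)+\tfrac\theta{8n}\|x-z_i\|_{W_i}-\theta.$$
In particular $H_\xi(z_i)\le\min H_\xi+\theta$. For $h\in W_i$ this gives
$$H_\xi(z_i+h)\le\theta+2H_\xi(z_i)-H_\xi(z_i-h)\le\min H_\xi+3\theta.$$
Therefore
$$z_i+W_i\ \subseteq\ \{H_\xi\le\min H_\xi+3\theta\}\ \subseteq\ z_i+32nW_i.$$
The middle set depends only on $\xi$, and the sets $z_i+\alpha W_i$ are disjoint. Thus $\xi$ belongs to at most $(32n/\alpha)^p$ of the sets $S_i'$, and $\sum_i\vol S_i'=O(\Theta^p)$.

Each product $\vol W_i\cdot\vol S_i'$ is at least a constant times $\theta^p$. The Cauchy--Schwarz inequality now gives $N\theta^{p/2}=O(\Theta^{p/2})$.
\end{proof}

The algorithm searches through nested affine sections. A \emph{frame of depth $j$} is a pair $(z,E)$, where $E\subseteq2bU$ is an ellipsoid of dimension $n-j$ and $F-T_z\le8b\theta_j$ on $z+E$. The levels $\theta_j$ are parameters. At each frame the algorithm looks for an admissible polytope of dimension at most $j$ on which $F$ is nearly affine. If it finds none, it passes to hyperplane sections of the frame.

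Fix a ball $z_0+r_0U\subseteq Z$. Let $C_1\ge1$ be the constant of Lemma~\ref{lem_track} below, which depends only on $Z$.

\begin{alg}\label{alg}
Search for a solution of~\eqref{P}.
\begin{description}
\item[Input] ~\\
$K$, $R$, tolerances $\epsilon>0$ and $0<\delta<\delta'<1$, and levels $R=\theta_0\ge\theta_1\ge\dots\ge\theta_n=\epsilon$.
\item[Initialization] ~
\begin{enumerate}
\item Choose $\delta''\in(\delta,\delta')$ with $\tau(\delta'')=\tau(\delta)$. Choose $0<\eta\le1/(4n+4)$ with $4\sqrt a\,(C_1+b)\eta\le\min\{\delta''-\delta,\delta'-\delta''\}$.
\item Let $(0,2bU)$ be the only frame of depth $0$.
\end{enumerate}
\item[Iteration] ~
\begin{enumerate}\addtocounter{enumi}{2}
\item For $j=0,\dots,n$ and each frame $(z,E)$ of depth $j$:
\begin{enumerate}
\item \emph{Test.} Apply Lemma~\ref{lem_round}, with $r=r_0/(8bL)$, to
$$G=\{u\in Z:F(u)-T_z(u)\le2C_1\theta_j\}.$$
If it returns a polytope $G'$ that contains a polytope $P$ with $\dim P\le j$ and $\rho(P)\le\delta''$, go to Step 4.
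\item \emph{Branch.} If $j<n$, take coordinates $u_1,\dots,u_{n-j}$ in which $z+E$ is the unit ball. Consider all non-empty sections of $z+\frac34E$ by hyperplanes $u_i=k\eta/n^2$, $k\in\mathbb Z$. On each, apply Lemma~\ref{lem_cover} to $F-T_z$ with $\lambda=\frac14$, $\Theta=8b\theta_j$ and $\theta=\theta_{j+1}$. The resulting pairs are frames of depth $j+1$, the \emph{children} of $(z,E)$.
\end{enumerate}
\end{enumerate}
\item[Finalization] ~
\begin{enumerate}\addtocounter{enumi}{3}
\item Take coordinates on the affine hull of $P$ with $\frac1nU\subseteq P\subseteq U$, and put $P^-=(1-\eta)P$. Apply Lemma~\ref{lem_cover} to $F-T_z$ on $P^-$, with $\lambda=\eta/n$, $\Theta=2C_1\theta_j$ and $\theta=\epsilon/\sqrt a$, to obtain points $z_i$.
\end{enumerate}
\item[Output] ~\\
The set $\bar X$ of the points $x^{z_i}$, and a finite set $\cY$ generating $C(P^-)$.
\end{description}
\end{alg}

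Suppose that a one-point $(\epsilon,\delta)$-solution exists. Its point has an image $y^*+k$ with $y^*\in M$ and $k\in K$, and $\ell_k\le0$ on $Z$. By Lemma~\ref{lem_dual} there is a polytope $Q\subseteq Z$ with $\rho(Q)\le\delta$ and
\begin{equation}\label{promise}
F-\ell_{y^*}\le b\epsilon\ \text{ on }Q,\qquad\quad F-\ell_{y^*}\ge\frac R{b\sqrt a}\dist(\cdot,Z)\ \text{ on }\R^n.
\end{equation}
The second inequality follows from part 1 of that lemma, because $y^*+(K\cap B_R)\subseteq\cA\cap B_{2R}$.

Choose $o$ and an ellipsoid $E_Q$ with $o+E_Q\subseteq Q\subseteq o+nE_Q$. Call a frame $(z,E)$ of depth $j$ \emph{good} if $z+\frac12E$ meets $o+\frac j{2n}E_Q$. The frame of depth $0$ is good.

\begin{lemma}\label{lem_track}
There is $C_1\ge1$, depending only on $Z$, such that every good frame $(z,E)$ of depth $j$ has the following properties.
\begin{enumerate}
\item $F-T_z\le C_1\theta_j$ on $Q$.
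\item Either $j<n$ and branching produces a good child, or there is a polytope $P_1\subseteq Z$ with $\dim P_1\le j$, $d_2(P_1,Q)\le C_1\eta$ and $F-T_z\le C_1\theta_j$ on $P_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $O(\cdot)$ depends only on $Z$. Let $x$ lie in both $z+\frac12E$ and $o+\frac j{2n}E_Q$. Then
$$x+\tfrac12E_Q\subseteq Q\subseteq x+(n+1)E_Q.$$

1. The affine function $\ell=\ell_{y^*}+b\epsilon-T_z$ satisfies $\ell\ge F-T_z\ge0$ on $Q$, and $\ell(x)\le9b\theta_j$. For $u\in Q$, the point $x-(u-x)/(2n+2)$ lies in $Q$. Hence $\ell(u)\le(2n+3)\ell(x)=O(\theta_j)$.

2. Let $\Lambda$ be the span of $E$. Suppose first that $E_Q\cap\Lambda\not\subseteq\eta E$. Then $j<n$, and some $h\in E_Q\cap\Lambda$ has length $\eta$ in the coordinates of Step 3(b). The segment with endpoints $x\pm h/(2n)$ lies in $z+\frac34E$ and in $o+\frac{j+1}{2n}E_Q$. Along it, some coordinate varies by at least $\eta/n^2$. The segment therefore meets one of the sections, and a child is good.

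Now suppose that $E_Q\cap\Lambda\subseteq\eta E$. Equip the span $\Lambda_Q$ of $E_Q$ with the inner product whose unit ball is $E_Q$. Let $\pi$ be the orthogonal projection of $\Lambda_Q$ onto $\Lambda_Q\cap\Lambda$. Its kernel has dimension at most $j$. Put $\mu=(2n+2)\eta\le\frac12$ and
$$\Phi(u)=x+(1-\mu)\big(u-x-\pi(u-x)\big),\qquad u\in Q.$$
Then $\Phi(Q)$ is a polytope of dimension at most $j$. Since $\pi(u-x)\in\frac\mu2E$, we can write
\begin{equation}\label{comb}
\Phi(u)=(1-\mu)u+\mu(x+h)\quad\text{with }h\in\tfrac12E.
\end{equation}
Thus $|\Phi(u)-u|=O(\eta)$. As $x+h\in z+E$, part 1 also gives $F-T_z=O(\theta_j)$ on $\Phi(Q)$.

It remains to move $\Phi(Q)$ into $Z$. The non-negative function $\phi=F-\ell_{y^*}$ has the same second differences as $F-T_z$. For $h\in\frac12E$, therefore,
$$\phi(x+h)\le\phi(x+h)+\phi(x-h)\le2\phi(x)+16b\theta_j\le18b\theta_j.$$
By~\eqref{comb} and~\eqref{promise}, the largest distance $\nu$ of a point of $\Phi(Q)$ from $Z$ is $O(\theta_j/R)$. It is also $O(\eta)$, since $Q\subseteq Z$. The homothety $u\mapsto(r_0u+\nu z_0)/(r_0+\nu)$ maps $\Phi(Q)$ into $Z$ and moves its points by $O(\nu)$. It changes $F-T_z$ by $O(R\nu)=O(\theta_j)$. Its image is the required polytope $P_1$.
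\end{proof}

\begin{lemma}\label{lem_test}
The test succeeds at a frame $(z,E)$ of depth $j$ whenever there is a polytope $P_1\subseteq Z$ with $\dim P_1\le j$, $d_2(P_1,Q)\le2C_1\eta$ and $F-T_z\le C_1\theta_j$ on $P_1$.
\end{lemma}
\begin{proof}
Contract $Z$ towards a point of $P_1$ with ratio $1/(8bL)$. On the image, $F-T_z\le C_1\theta_j+\epsilon$. So $G$ contains an $n$-ball of radius $r_0/(8bL)$, and Lemma~\ref{lem_round} returns a polytope $G'$. This polytope contains the contraction $P$ of $P_1$ with ratio $1-\eta$ towards a point of $Z$. We have $d_2(P,Q)\le2(C_1+b)\eta$, and Lemma~\ref{lem_dual} gives $\rho(P)\le\delta''$.
\end{proof}

\begin{theorem}\label{thm_alg}
Let a problem in $\cP(K,R)$ have a one-point $(\epsilon,\delta)$-solution. Then Algorithm~\ref{alg} returns an $(\epsilon,\delta')$-solution with $O(m)$ points after $O((q+m)\log L)$ subproblems, where
$$q=\prod_{j=1}^{n-1}(R/\theta_j)^{1/2},\qquad m=\max_{n-\tau(\delta)\le j\le n}(\theta_j/\epsilon)^{j/2}.$$
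\end{theorem}
\begin{proof}
By Lemmas~\ref{lem_track} and~\ref{lem_test}, some test succeeds. In Step 4 we have $d_2(P^-,P)\le2b\eta$, so $\rho(P^-)\le\delta'$. On $P^-$ we have $f\le\max_iT_{z_i}+\epsilon/\sqrt a$. By Lemma~\ref{lem_dual}, the output is an $(\epsilon,\delta')$-solution.

A frame of depth $j$ has $O((\theta_j/\theta_{j+1})^{(n-j-1)/2})$ children, and
$$\prod_{j=0}^{n-1}(\theta_j/\theta_{j+1})^{(n-j-1)/2}=q.$$
So there are $O(q)$ frames, and Step 3 takes $O(q\log L)$ subproblems. A test can succeed only at a depth $j\ge n-\tau(\delta'')=n-\tau(\delta)$. Step 4 therefore takes $O(m\log L)$ subproblems and produces $O(m)$ points.
\end{proof}

\begin{theorem}\label{thm_upper}
Let $a\ge3$, let $K\subseteq\R^a$ be proper, and let $0<\delta<\delta'<1$. There is a deterministic algorithm that returns an $(\epsilon,\delta')$-solution at cost $O(L^{\gamma_a}\log L)$ for every problem in $\cP(K,R)$ with a one-point $(\epsilon,\delta)$-solution.
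\end{theorem}
\begin{proof}
For $a\ne4$ take $\theta_j=\min\{R,\epsilon L^{2\gamma_a/j}\}$ for $1\le j<n$. In Theorem~\ref{thm_alg} we then have $m\le L^{\gamma_a}$, and $q=L^{\gamma_a}$ by~\eqref{fix}.

For $a=4$ we use two runs. The first has $\theta_1=\epsilon L^{2/3}$ and does not branch at depth $1$. If it gives no output, we start a second run with $\theta_1=R$ and $\theta_2=\epsilon L^{1/3}$, which omits the tests at depths $0$ and $1$. By the count in the previous proof, each run costs $O(L^{1/3}\log L)$, and any output is correct.

Suppose that the second run gives no output. Then the second alternative of Lemma~\ref{lem_track} occurs at depth $0$ or $1$. So $Q$ is within Hausdorff distance $C_1\eta$ of a possibly degenerate segment. Joining two points of $Q$ near its endpoints gives a segment $P_1\subseteq Q$ with $d_2(P_1,Q)\le2C_1\eta$. In the first run, either the test at depth $0$ succeeds or a good frame of depth $1$ exists. In the latter case, part 1 of Lemma~\ref{lem_track} shows that Lemma~\ref{lem_test} applies to $P_1$. Hence the first run gives an output.
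\end{proof}

For a given cone, the same tools determine when the difficulty arises and how much a solution of bounded size costs.

\begin{theorem}\label{thm_cone}
Let $K$ be proper, let $0<\delta_0<\delta<\delta'<1$, and suppose that $\tau(\delta_0)=\tau(\delta')=t$. Consider the task of finding an $(\epsilon,\delta')$-solution for the problems in $\cP(K,R)$ that have a one-point $(\epsilon,\delta)$-solution.
\begin{enumerate}
\item If $t\in\{0,n\}$, cost $O(\log L)$ suffices.
\item If $0<t<n$, every randomized algorithm that succeeds with probability above $1/4$ on each of these problems, for every solver, has worst-case cost $\Omega(L^{t(n-t)/(2n)})$.
\item If $0<t<n$, a solution with $O(1)$ points can be found with $O(L^{t/2}\log L)$ subproblems. Every algorithm as in part 2 that returns $O(1)$ points needs $\Omega(L^{t/2})$ subproblems.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm_flat} with $s=n-t$. If $t=n$, choose $z\in Z$ with $\rho(\{z\})\le\delta$, and return $x^z$ together with generators of $C(\{z\})$. If $t<n$, apply Theorem~\ref{thm_alg} with $\theta_j=R$ for $j<n-t$ and $\theta_j=\epsilon$ otherwise. This gives $q=L^{t/2}$ and $m=1$.
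\end{proof}

\section{Examples}

\begin{example}\label{ex_cone}
For $s,t\ge1$ and $0<\omega<1/2$ consider
$$K=\{(y_0,y',y'')\in\R\times\R^s\times\R^t:\ y_0\ge\|y'\|+\omega\|y''\|\}.$$
We show that $\tau(\delta)=t$ for all $\delta\in[2\omega,1)$.

The cone $C=\{y_0\ge\|y'\|\}$ contains $K$ and a subspace of dimension $t$. A point of $C\cap B_1$ is moved into $K\cap B_1$ by adding $\omega\|y''\|$ to $y_0$ and rescaling. Hence $d(K,C)\le2\omega$. On the other hand, a subspace of dimension $t+1$ contains a point with $\|y\|=1$, $y''=0$ and $y_0\le0$. The function $y_0-\|y'\|$ is $1$-Lipschitz for $\|\cdot\|$, is non-negative on $K$, and equals $-1$ at this point. A cone containing such a subspace is thus at distance $1$ from $K$.

For this cone, Theorem~\ref{thm_flat} applies whenever $2\omega<\delta\le\delta'<1$. For instance, take $K=\{y_0\ge|y_1|+10^{-3}|y_2|\}\subseteq\R^3$. Finding an $(\epsilon,0.99)$-solution has worst-case cost $\Omega(L^{1/4})$ on problems that have a one-point $(0,0.01)$-solution. The range $\delta'<1$ cannot be enlarged, because for $\delta'=1$ the cone $\R^a$ is admissible.
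\end{example}

\begin{example}
Let $K=\R^a_+$. If $\|y\|=1$, then one of $\pm y$ has a negative part of norm at least $1/2$. Hence $\tau(\delta)=0$ for $\delta<1/2$. The half-space $\{\sum_iy_i\ge0\}$ is at distance $1/2$ from $K$, so $\tau(\delta)=n$ for $\delta\ge1/2$. The polynomial case of Theorem~\ref{thm_cone} never occurs for the orthant.
\end{example}

\begin{example}
The first values of~\eqref{gamma} are listed below, next to the exponent for approximating a general convex body.
$$\begin{array}{c|ccccc}
a&3&4&5&6&7\\\hline
\gamma_a&1/4&1/3&6/11&18/25&120/137\\
(a-1)/2&1&3/2&2&5/2&3
\end{array}$$
After division by $n$, the right-hand side of~\eqref{fix} is a Riemann sum. It follows that $2\gamma_a/n$ tends to the unique solution $\alpha\in(0,1)$ of $\alpha(2-\ln\alpha)=1$, namely $\alpha=0.3178\ldots$. In high dimension, almost a third of the general exponent remains when a one-point solution exists.
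\end{example}

\section{Conclusions}

In dimension three and higher, no algorithm based on convex subproblems is output-sensitive for finite $(\epsilon,\delta)$-solutions. This remains so if the recession cone is known, randomization is allowed and the tolerance for the cone is relaxed. For problems that satisfy Assumption~\ref{ass} and have a one-point solution, the worst-case exponent over all cones is exactly $\gamma_a$, given some slack in $\delta$.

The hard cones necessarily depend on $\delta$, since for a fixed proper cone $\tau(\delta)=0$ when $\delta$ is small. The upper bounds count subproblems and returned points only, and make no claim about arithmetic work. We do not know the exact cost for problems whose smallest solution has $k\ge2$ points, as a function of both $k$ and $R/\epsilon$.

\end{document}
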